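\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}

\begin{document}
\title{Identification via Gaussian Multiple Access Channels with Noiseless Feedback: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic identification over the $K$-sender Gaussian multiple access channel with strictly causal noiseless feedback, with or without additive i.i.d.\ Gaussian states. Zhao, Labidi, Boche, Jorswieck and Deppe showed that, for positive noise variance and positive average or peak power, every rate tuple is achievable under every rate scaling. We give a short proof by an explicit code. The first channel output provides a shared uniform random number. Each sender then repeats the scaled fractional part of an integer multiple of this number, and the receiver tests the average output modulo one. The analysis consists of Chebyshev's inequality and the measure of a periodic set. It needs no quantization, random code selection or channel coding theorem. For each error level, a single code of finite blocklength serves countably infinitely many identities per sender.
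\end{abstract}

\section{Introduction}
\label{sec:introduction}
In Shannon's transmission problem \cite{shannon}, the receiver has to recover the message. In the identification (ID) problem of Ahlswede and Dueck \cite{AD}, it has to test whether the message equals a candidate that the sender does not know. Feedback is a powerful resource for this task, because it turns channel noise into common randomness (CR). Over a noisy discrete memoryless channel of positive capacity, deterministic codes for identification with noiseless feedback (IDF) can have doubly exponential size \cite{ADf}. Over the Gaussian channel the IDF capacity is infinite, as shown by Labidi, Boche, Deppe and Wiese \cite{LBDW} and extended to non-discrete additive noise in \cite{WLDB}.

Zhao, Labidi, Boche, Jorswieck and Deppe \cite{ZLBJD} proved the corresponding theorem for the $K$-sender Gaussian multiple access channel (K-GMAC) and for its state-dependent version (K-SD-GMAC): with noiseless feedback, positive noise variance and positive power, all rate tuples are achievable. Their proof, like the single-user proofs, follows the plan of \cite{ADf}:
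\begin{enumerate}
\item quantize a noise sample into $L$ equally likely values;
\item draw a random hash function on these values for each identity;
\item show by a large deviation estimate and a union bound that some choice of functions has few collisions;
\item protect the hash values with a transmission code obtained from a channel coding theorem;
\item let $L$ grow fast enough for the desired rate.
\end{enumerate}
One can also deduce the theorem from the single-user result by time division, but these steps then remain inside the cited result. Hashing followed by a transmission code is still the standard method; see the survey \cite{survey} and the recent second-order analysis for discrete channels \cite{MDJ}.

We replace all five steps by one formula. The noise sample is converted into a uniform number $U\in(0,1)$, and an integer $c$ is hashed to $cU \bmod 1$. This value is sent as a constant amplitude. Since the hash is additive, the channel itself combines the hashes of the $K$ senders into a hash of the identity tuple. The receiver averages its outputs and subtracts the hash of its candidate. Modulo one, the remainder is the averaged noise if the candidate is right, and is exactly uniform if the candidate is wrong. The number of identities never enters the argument.

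The ingredients are classical. Obtaining CR from fed-back noise is due to \cite{ADf}, and making a Gaussian sample uniform through its distribution function is the first step of \cite{LBDW,ZLBJD}. The map $c\mapsto cU\bmod 1$ is multiplicative hashing \cite[Sec.~6.4]{knuth} with a random multiplier, in the spirit of universal hashing \cite{CW}, which was applied to ID codes in \cite{KY}. Its uniformity is the fact behind Erd\H{o}s's argument on sum-free subsets \cite{erdos}. Letting a multiple access channel compute a linear function is the idea of computation coding \cite{NG}. Our contribution is to combine these ideas into the code and proof below, which we have not found in the literature.

\textit{Outline}: Section~\ref{sec:preliminaries} fixes notation and recalls the single-user result. Section~\ref{sec:model} states the model and the theorems, and Section~\ref{sec:proof} proves them. Section~\ref{sec:conclusion} treats other rate scalings and separate decisions for the senders.

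\section{Preliminaries}
\label{sec:preliminaries}
Let $\mathbb{N}=\{1,2,\dots\}$. For real $x$, we write $\langle x\rangle=x-\lfloor x\rfloor$ for the fractional part and $\|x\|$ for the distance to the nearest integer. Thus $\|x\|\le|x|$, and $\|x\|$ depends only on $x$ modulo one.

\begin{definition}
A feedback encoding function of length $n$ is a tuple $\boldsymbol{f}=[f^1,\dots,f^n]$, where $f^1$ is a real constant and $f^t:\mathbb{R}^{t-1}\to\mathbb{R}$ is measurable for $t\ge2$. It meets the average power constraint $P_{total}$, or the peak power constraint $P_{peak}$, if for every output sequence $y^n$ we have, respectively,
\begin{align*}
\sum_{t=1}^n \big(f^t(y^{t-1})\big)^2\le nP_{total}
\qquad\text{or}\qquad
\max_{1\le t\le n}|f^t(y^{t-1})|\le P_{peak}.
\end{align*}
\end{definition}

For one sender, Gaussian noise of positive variance and either constraint with positive power, \cite[Theorem~10]{WLDB} provides IDF codes of every finite size once the blocklength exceeds a threshold that does not depend on the size. We recall this for comparison only and do not use it.

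\section{System Model and Main Results}
\label{sec:model}
We use the model of \cite{ZLBJD}. Sender $k\in\mathcal{K}=\{1,\dots,K\}$ holds an identity $i_k\in\mathcal{N}_k$. At time $t$ it knows the past outputs exactly and sends $X_{k,t}=f^t_{k,i_k}(Y^{t-1})$. The receiver observes
\begin{align}
\label{eq:channel}
Y_t=\sum_{k=1}^K X_{k,t}+V_t,\qquad t=1,\dots,n,
\end{align}
where $V_1,\dots,V_n$ are independent and identically distributed (i.i.d.) Gaussian variables with mean $\mu_V$ and variance $\sigma_V^2>0$. This covers both channels.
\begin{itemize}
\item For the K-GMAC, $V_t=Z_t$ is Gaussian noise with mean $0$ and variance $\sigma^2>0$.
\item For the K-SD-GMAC, $V_t=Z_t+\sum_k S_{k,t}$. The state vectors $(S_{1,t},\dots,S_{K,t})$ are i.i.d.\ Gaussian with mean $\boldsymbol{\mu}$ and covariance matrix $\boldsymbol{\Sigma}$, independent of the noise. Hence $\mu_V=\boldsymbol{1}^T\boldsymbol{\mu}$ and $\sigma_V^2=\sigma^2+\boldsymbol{1}^T\boldsymbol{\Sigma}\boldsymbol{1}$.
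\end{itemize}
We write $\Pr_{\bi}$ for the probability, over noise and states, when the senders hold $\bi=(i_1,\dots,i_K)$.

\begin{definition}
\label{def:code}
A deterministic IDF code of length $n$ and error level $\lambda\in(0,\frac12)$ consists of feedback encoding functions $\boldsymbol{f}_{k,i}$ for $k\in\mathcal{K}$, $i\in\mathcal{N}_k$, and measurable sets $\mathcal{D}_{\bj}\subset\mathbb{R}^n$ for $\bj\in\mathcal{N}_1\times\dots\times\mathcal{N}_K$, whose type I and type II errors obey
\begin{align*}
P_{e,1}(\bi)&\triangleq\Pr\nolimits_{\bi}[Y^n\notin\mathcal{D}_{\bi}]\le\lambda\quad\text{for all }\bi,\\
P_{e,2}(\bi,\bj)&\triangleq\Pr\nolimits_{\bi}[Y^n\in\mathcal{D}_{\bj}]\le\lambda\quad\text{for all }\bi\ne\bj.
\end{align*}
\end{definition}

\begin{definition}
\label{def:rate}
A tuple $(R_1,\dots,R_K)\in[0,\infty)^K$ is achievable under a given power constraint if, for every $\lambda\in(0,\frac12)$ and all large $n$, there is such a code with $|\mathcal{N}_k|=\lceil2^{2^{nR_k}}\rceil$ whose encoding functions meet the constraint. The IDF capacity region is the closure of the set of these tuples.
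\end{definition}

The main result of \cite{ZLBJD} (Theorems 6 and 8 and Remark 9 there) reads as follows.

\begin{theorem}
\label{thm:capacity}
Let $\sigma^2>0$. Under an average power constraint $P_{total}>0$ or a peak power constraint $P_{peak}>0$, the IDF capacity region of both the K-GMAC and the K-SD-GMAC is $[0,\infty)^K$.
\end{theorem}

We prove it in the following stronger form.

\begin{theorem}
\label{thm:code}
Let $a>0$, $\lambda\in(0,\frac12)$ and
\begin{align}
\label{eq:length}
n\ge 1+\frac{4\sigma_V^2}{a^2\lambda^3}.
\end{align}
Then the channel \eqref{eq:channel} has a deterministic IDF code of length $n$ and error level $\lambda$ with $\mathcal{N}_1=\dots=\mathcal{N}_K=\mathbb{N}$ and with all inputs in $[0,a]$.
\end{theorem}

\section{Proof}
\label{sec:proof}
\subsection{Common Randomness Generation}
At time $1$ every sender sends $0$, so that $Y_1=V_1$. Let $F$ be the distribution function of $V_1$, which is continuous and strictly increasing, and put $U=F(Y_1)$. The receiver knows $U$, and by feedback so does every sender. It is uniform on $(0,1)$, since $\Pr[U\le x]=F(F^{-1}(x))=x$ for $0<x<1$.

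\subsection{Proof of Theorem~\ref{thm:code}}
\emph{The code.} Label each tuple $\bi\in\mathbb{N}^K$ by the integer
\begin{align*}
c(\bi)=\sum_{k=1}^K 2^{Ki_k+k}.
\end{align*}
The exponent $Ki+k$ determines the pair $(k,i)$. By uniqueness of binary expansions, distinct tuples therefore have distinct labels. Sender $k$ repeats the symbol
\begin{align*}
X_{k,t}=a\,\big\langle 2^{Ki_k+k}\,U\big\rangle\in[0,a],\qquad t=2,\dots,n,
\end{align*}
which depends only on its own identity and on $Y_1$. The decoding sets are defined by
\begin{align*}
Y^n\in\mathcal{D}_{\bj}\iff\|T-c(\bj)U\|\le\frac{\lambda}{2},
\qquad\text{where}\quad
T=\frac{1}{a(n-1)}\sum_{t=2}^n(Y_t-\mu_V).
\end{align*}

Suppose that $\bi$ is sent. By \eqref{eq:channel},
\begin{align}
\label{eq:key}
T-c(\bj)U\equiv\big(c(\bi)-c(\bj)\big)U+G\pmod 1,
\qquad\text{where}\quad
G=\frac{1}{a(n-1)}\sum_{t=2}^n(V_t-\mu_V).
\end{align}
The variable $G$ has mean $0$ and variance $\sigma_V^2/(a^2(n-1))$. It is independent of $U=F(V_1)$.

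\emph{Type I error.} For $\bj=\bi$, the right side of the congruence \eqref{eq:key} is $G$. Chebyshev's inequality and \eqref{eq:length} give
\begin{align*}
P_{e,1}(\bi)\le\Pr\Big[|G|>\frac{\lambda}{2}\Big]\le\frac{4\sigma_V^2}{a^2\lambda^2(n-1)}\le\lambda.
\end{align*}

\emph{Type II error.} For $\bj\ne\bi$, the integer $d=c(\bi)-c(\bj)$ is nonzero. Given $G$, the variable $dU+G$ is uniform on an interval of integer length $|d|$. The set $\{x:\|x\|\le\lambda/2\}$ has measure $\lambda$ in every interval of length one. Hence
\begin{align*}
P_{e,2}(\bi,\bj)=\Pr\Big[\|dU+G\|\le\frac{\lambda}{2}\Big]=\frac{|d|\lambda}{|d|}=\lambda.
\end{align*}
Both errors are thus at most $\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:capacity}}
Apply Theorem~\ref{thm:code} with $a=\sqrt{P_{total}}$ or $a=P_{peak}$, so that the power constraint holds. Given any rate tuple and any $n$ satisfying \eqref{eq:length}, keep the first $\lceil2^{2^{nR_k}}\rceil$ identities of sender $k$. The error bounds are unaffected, so the tuple is achievable. \qed

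\section{Discussion and Conclusions}
\label{sec:conclusion}
The doubly exponential scale played no part in the proof, so we also recover \cite[Corollary~13]{ZLBJD}.

\begin{corollary}
Theorem~\ref{thm:capacity} remains true if $2^{2^{nR_k}}$ in Definition~\ref{def:rate} is replaced by $\varphi(nR_k)$, for any scaling function $\varphi:[0,\infty)\to(0,\infty)$.
\end{corollary}
\begin{proof}
Keep the first $\lceil\varphi(nR_k)\rceil$ identities of sender $k$ instead.
\end{proof}

Definition~\ref{def:code}, like the formal definition in \cite{ZLBJD}, tests a whole tuple. The description of the model in \cite{ZLBJD} also speaks of one decision for each sender. The same construction provides this.

\begin{corollary}
Let $a>0$, $\lambda\in(0,\frac12)$, $m=\lceil1+4\sigma_V^2/(a^2\lambda^3)\rceil$ and $n\ge Km$. For the channel \eqref{eq:channel} there are feedback encoding functions $\boldsymbol{f}_{k,i}$ of length $n$ with values in $[0,a]$, and measurable sets $\mathcal{D}_{k,j}\subset\mathbb{R}^n$, with the following property. For all $\bi\in\mathbb{N}^K$, $k\in\mathcal{K}$ and $j\in\mathbb{N}$, the test $Y^n\in\mathcal{D}_{k,j}$ decides whether $i_k=j$ with error probability at most $\lambda$.
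\end{corollary}
\begin{proof}
Give each sender its own block of $m$ channel uses, and let it send $0$ outside that block. Within block $k$ the channel is \eqref{eq:channel} with a single sender. Use there the encoders and decoding sets of Theorem~\ref{thm:code} for $K=1$.
\end{proof}

With $\lambda/K$ in place of $\lambda$, the $K$ answers for any candidate tuple are all correct with probability at least $1-\lambda$.

\begin{remark}
The length \eqref{eq:length} is polynomial in $1/\lambda$, which suffices for the capacity region. Repetition makes it logarithmic. Run the code with error level $\frac14$ an odd number $r$ of times, each time with a fresh $U$, and take the majority decision. For fixed $\bi$ and $\bj$ the runs err independently with the same probability $p\le\frac14$. The majority therefore errs with probability at most $2^r(p(1-p))^{r/2}\le(3/4)^{r/2}$.
\end{remark}

In summary, one explicit code gives the IDF capacity regions of the K-GMAC and the K-SD-GMAC, for both power constraints and every rate scaling. The proof uses only that the $V_t$ are i.i.d.\ with finite variance and that $F(V_1)$ is uniform. It therefore applies to any i.i.d.\ additive noise with finite variance and a continuous distribution function. Like the earlier proofs, it relies on the senders and the receiver knowing a real output with unlimited precision, and it makes no claim about noisy or rate-limited feedback.

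\end{document}
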